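# Sharp Transductive Bounds for Norm-Bounded Graph Convolutional Networks: A Spectral Contraction Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Rademacher complexity describes a linear graph model through the whole spectrum of its propagation matrix. When activations are placed between the propagation steps, the classical contraction principle retains only the largest singular value of each step that it removes. We prove two contraction principles that retain the whole spectrum, with constants independent of depth and dimension.

The first principle is local. Let $k$ matrices with singular values at most $\lambda_1\ge\lambda_2\ge\cdots$ alternate with arbitrary $1$-Lipschitz maps. At squared radius $r$, the image of the unit ball has local Gaussian complexity at most

$$5\Big(\sum_q\big[\min\{r,\lambda_q^{2k}\}+r\log_+(\lambda_q^{2k}/r)\big]\Big)^{1/2}.$$

For every spectrum, depth and radius, some choice of maps attains this bound up to an absolute constant. The second principle is a nonlinear Hölder inequality: a product of Schatten norms bounds the Gaussian complexity even when a convex hull is taken after every layer.

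We apply both principles to norm-bounded Graph Convolutional Networks (GCNs). Our upper bounds hold on every graph. Our lower bounds assume ReLU activations, trainable node embeddings and a symmetric propagation matrix $\mathbf A$ with nonnegative entries. In that setting, suppose that a constant fraction of the $n$ nodes is labeled. For fixed depth $k$, fixed width at least two, clipped outputs and $\lambda_q\asymp q^{-\alpha}$, the minimax test risk of regression with Gaussian noise has order $n^{-2k\alpha/(2k\alpha+1)}$, as for the linear network. For unrestricted width and unit Frobenius bounds on the weights, the transductive Rademacher complexity has order $\|\mathbf A^k\|_F/\sqrt n$ whenever $\|\mathbf A^k\|_F^2\ge k$.

## 1 Introduction

We study transductive learning on a graph. The learner sees all $n$ nodes and the labels of a random subset, and predicts the remaining labels.

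For kernel classes, localization [4, 5] gives a spectral theory of this problem [1, 2, 3]. If the training and test sets have comparable sizes, the complexity term is

$$\min_{0\le Q\le n}\bigg(\frac Qn+\sqrt{\frac1n\sum_{q>Q}\widehat\lambda_q}\bigg),\tag{1}$$

where $\widehat\lambda_q$ are the eigenvalues of the normalized Gram matrix. Yang [1] derives such bounds by Transductive Local Rademacher Complexity (TLRC), relates them to linear graph networks such as Simple Graph Convolution [6], and anticipates their use for graph neural networks. For a linear network with trainable node embeddings and $k$ symmetric propagation steps, $\widehat\lambda_q=\lambda_q^{2k}$. Every layer steepens the spectrum and improves the rate.

A GCN [7] applies an activation after each step, and this reasoning then fails. An activation can move energy between frequencies, so a component of the output along the $q$-th eigenvector need not have been damped $k$ times by $\lambda_q$. We ask whether the decay of the spectrum nevertheless compounds with depth.

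We show that it does, for arbitrary $1$-Lipschitz activations and without losing a constant factor at each layer. The last point is essential for sparse graphs. There $\|\mathbf A^k\|_F$ may decrease only polynomially in $k$, and a loss of $c^k$ with $c>1$ would erase the gain.

### 1.1 Summary of Main Results

1. **Local spectral contraction (Section 3.1).** Theorem 3.1 and Proposition 3.2 determine, up to an absolute constant, the largest local complexity that Lipschitz activations can produce from a given spectrum. It is the complexity of the linear network plus a logarithmic charge for each direction above the localization radius. The proof follows a mixture of mutual informations whose mixing exponent changes continuously through the layers.

2. **A nonlinear Hölder inequality (Section 3.2).** Theorem 3.3 bounds the Gaussian complexity by $580\prod_l\|\mathbf A_l\|_{S_{p_l}}$ whenever $\sum_l1/p_l=1/2$. It permits convex hulls, which is how trainable layers of unrestricted width enter. The proof carries approximations of every accuracy through the network at once.

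3. **Graph transductive learning (Sections 3.3 and 3.4).** For balanced splits and bounded width, Theorem 3.4 extends (1), with $\widehat\lambda_q=\lambda_q^{2k}$, to nonlinear GCNs, up to a logarithm and a term for the hidden weights. Theorem 3.5 bounds the complexity at unrestricted width from both sides. Theorem 3.6 bounds the minimax risk of regression from both sides. The lower bounds use Assumption 1 below.

**Comparison with Existing Bounds.** The transductive bounds for nonlinear GCNs in [8, 9] charge an operator-type norm of the filter for each layer, and for a normalized GCN this factor does not decrease with depth. The bound of Oono and Suzuki [10] contains $\|\mathbf A^k\mathbf X\|_F$, and Chen et al. [11] obtain fast rates, but both concern linear propagation followed by a nonlinear readout. The oversmoothing theorem of [12] allows interleaved ReLUs and uses only the largest nontrivial eigenvalue. Covering layer by layer, as in [14], can compound spectral decay, but it incurs a loss at each layer, and entropy integrals are not sharp even for one ellipsoid [23].

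Several ingredients come from earlier work. We use the entropic contraction theorem of Aishwarya and Li [16]. Bounding suprema by integrals of information follows [19, 20, 21], and differentiating along a moving exponent is in the spirit of Gross [22]. Approximation at all scales comes from real interpolation, which van Handel [23] applied to chaining. The reduction of Frobenius-bounded networks to single neurons, and the handling of signs at cost $\sqrt k$, adapt [13].

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm or the operator norm, and $\mathbb B$ for a Euclidean unit ball. The singular values of $\mathbf M$ are $s_1(\mathbf M)\ge s_2(\mathbf M)\ge\cdots$. Their $\ell^p$-norm is $\|\mathbf M\|_{S_p}$, and $\|\mathbf M\|_F=\|\mathbf M\|_{S_2}$. A *contraction* is a $1$-Lipschitz map between finite-dimensional Euclidean spaces.

The vector $\mathbf g$ is standard Gaussian, $\boldsymbol\epsilon$ has independent uniform signs, and $G(T)=\mathbb E\sup_{f\in T}\langle\mathbf g,f\rangle$. We put $\log_+t=\log\max\{t,1\}$ and $\operatorname{absconv}T=\operatorname{conv}(T\cup-T)$. The map $\operatorname{clip}$ truncates each coordinate to $[-1,1]$. The relation $a\asymp b$ means equality up to constant factors.

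## 2 Problem Setup of Transductive Learning

There are $n=m+u$ nodes, with $m,u\ge1$. The training set is a uniformly random set of $m$ nodes, and the other $u$ nodes form the test set. Functions on the nodes are identified with vectors. For $h\in\mathbb R^n$, the averages over the training set, the test set and all nodes are $\mathcal L_m(h)$, $\mathcal U(h)$ and $\mathcal L_n(h)$. We put $N=\min\{m,u\}$. The split is *balanced* if $N\ge Cn$ for a fixed $C>0$.

### 2.1 Graph Convolutional Networks

Let $\mathbf A\in\mathbb R^{n\times n}$ have singular values $1\ge\lambda_1\ge\cdots\ge\lambda_n$, and let $\mathbf X\in\mathbb R^{n\times d}$ contain the node features. A GCN of depth $k\ge1$ computes

$$\mathbf H_0=\mathbf X,\qquad \mathbf H_l=\sigma(\mathbf A\mathbf H_{l-1}\mathbf W_l)\quad(1\le l\le k),$$

where $\sigma$ acts entrywise. We consider two classes, both with a readout vector satisfying $\|\mathbf v\|\le1$.

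- The class $\mathcal G_w$ contains the vectors $\operatorname{clip}(\mathbf H_k\mathbf v)$ for networks of width $w$ with $\|\mathbf W_1\|_F\le1$ and $\|\mathbf W_l\|\le1$ for $l\ge2$. Here $\sigma$ is any fixed $1$-Lipschitz function with $\sigma(0)=0$, and $\|\mathbf X\|\le\sqrt n$.
- The class $\mathcal F$ contains the vectors $\mathbf H_k\mathbf v$ for ReLU networks of arbitrary widths with $\|\mathbf W_l\|_F\le1$ for every $l$.

**Assumption 1 (used only for lower bounds).** The matrix $\mathbf A$ is symmetric with nonnegative entries, $\mathbf X=\sqrt n\,\mathbf I_n$, $\sigma$ is the ReLU, and $w\ge2$.

The normalized adjacency matrix of any undirected graph meets the conditions on $\mathbf A$. This choice of $\mathbf X$ gives each node a trainable embedding, and is an instance of the full-rank setting of [1].

### 2.2 Basic Definitions

**Definition 2.1.** Let $S$ be a uniformly random set of $j$ nodes. As in [1], the Transductive Rademacher Complexity of $\mathcal H\subseteq\mathbb R^n$ is

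$$\mathfrak R_j(\mathcal H)=\frac1j\,\mathbb E\sup_{h\in\mathcal H}\sum_{i\in S}\epsilon_ih(i).$$

**Definition 2.2.** For a finite nonnegative sequence $(\lambda_q)$, a depth $k$ and $r>0$, set

$$\Gamma(r)=\sum_q\log_+\frac{\lambda_q^{2k}}r,\qquad D(r)=\Gamma(r)+\sum_q\min\Big\{1,\frac{\lambda_q^{2k}}r\Big\},\qquad\Lambda=\Big(\sum_q\lambda_q^{2k}\Big)^{1/2}.$$

If $\mathbf A$ is symmetric, then $\Lambda=\|\mathbf A^k\|_F$. We also put $P=kw^2\log(3kn)$, which will account for the hidden weights of $\mathcal G_w$.

## 3 Detailed Technical Results

### 3.1 A Local Spectral Contraction Principle

**Theorem 3.1.** Let $\phi_1,\dots,\phi_k$ be contractions, and let $\mathbf A_1,\dots,\mathbf A_k$ be matrices of compatible sizes with $s_q(\mathbf A_l)\le\lambda_q$ for all $q$ and $l$. For $R>0$, put

$$T=(\phi_k\circ\mathbf A_k\circ\cdots\circ\phi_1\circ\mathbf A_1)(R\,\mathbb B).$$

Let the random vector $\boldsymbol\xi$ satisfy

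$$\mathbb E e^{\langle\boldsymbol\xi,h\rangle}\le e^{\|h\|^2}\quad\text{for all }h.\tag{2}$$

The following statements hold for every $r>0$.

**(a)** For all $\tau,x>0$, with probability at least $1-e^{-x}$,

$$\sup_{f\in T}\big(\langle\boldsymbol\xi,f\rangle-\tau\|f\|^2\big)\le2\tau rR^2+\frac{2D(r)+x}\tau.\tag{3}$$

The expectation of the supremum obeys the same bound with $x=0$.

**(b)** For every $f_0\in T$,

$$\mathbb E\sup_{f\in T:\ \|f-f_0\|^2\le rR^2}\langle\boldsymbol\xi,f-f_0\rangle\le5R\sqrt{rD(r)}.\tag{4}$$

**(c)** A subset of $T$ whose pairwise distances are at least $4R\sqrt r$ has at most $e^{2\Gamma(r)+4}$ elements.

Condition (2) holds for $\mathbf g$ and $\boldsymbol\epsilon$. By Lemma A.3, it also holds for the vector representing $N(\mathcal U-\mathcal L_m)$.

**Proposition 3.2.** There is an absolute constant $c>0$ with the following property. For every finite nonincreasing sequence $(\lambda_q)$ of nonnegative numbers and all $k,r,R$, there are $T$ and $f_0$ as in Theorem 3.1 for which the left side of (4), with $\boldsymbol\xi=\mathbf g$, is at least $cR\sqrt{rD(r)}$.

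For identity activations and $\mathbf A_l=\operatorname{diag}(\lambda_q)$, the local complexity has order $R(\sum_q\min\{r,\lambda_q^{2k}\})^{1/2}$ [5]. Thus $\Gamma(r)$ is the worst-case price of nonlinearity.

### 3.2 A Nonlinear Hölder Inequality with Convex Hulls

Convex hulls cannot be added to Theorem 3.1. A $1$-Lipschitz curve on $[-1,1]$ can visit all vertices of the $\ell^1$-ball of radius $1/(2K)$ in $\mathbb R^K$. Its hull contains a Euclidean ball of radius $\sqrt r=1/(2K^{3/2})$. The local complexity is then of order $\sqrt{rK}$, whereas $D(r)\asymp\log K$. The global complexity, however, remains under spectral control.

**Theorem 3.3.** Let $\phi_1,\dots,\phi_k$ be contractions fixing the origin, and let $\mathbf A_1,\dots,\mathbf A_k$ be matrices of compatible sizes. Let $p_l\in[2,\infty]$ satisfy $\sum_l1/p_l=1/2$, and put $T_0=\mathbb B$.

**(a)** If $T_l=\operatorname{conv}\phi_l(\mathbf A_lT_{l-1})$, then

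$$G(T_k)\le580\prod_{l=1}^k\|\mathbf A_l\|_{S_{p_l}}.\tag{5}$$

**(b)** If $T_l=\operatorname{absconv}\phi_l(\mathbf A_lT_{l-1})$, then

$$G(T_k)\le820\prod_{l=1}^k\Big(\|\mathbf A_l\|_{S_{p_l}}^{p_l/2}+\sqrt{2k}\,\|\mathbf A_l\|^{p_l/2}\Big)^{2/p_l},\tag{6}$$

where a factor with $p_l=\infty$ means $\|\mathbf A_l\|$.

For identity maps, (5) follows from Hölder's inequality for Schatten norms. The Sudakov–Fernique inequality gives the endpoint $p_1=2$. If all the matrices equal a symmetric $\mathbf A$, the choice $p_l=2k$ in (5) gives $G(T_k)\le580\|\mathbf A^k\|_F$.

### 3.3 Application to Graph Transductive Learning

The next bound is uniform over the weights, so it applies to any training procedure whose output lies in $\mathcal G_w$.

**Theorem 3.4.** Fix arbitrary labels $\mathbf y\in[-1,1]^n$, and let $\ell_f(i)=(f(i)-y_i)^2$. For all $r,x>0$, with probability at least $1-e^{-x}$,

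$$\mathcal U(\ell_f)\le2\mathcal L_m(\ell_f)+8r+\frac{32n}{N^2}\big(wD(r)+P+x\big),\qquad\forall f\in\mathcal G_w.\tag{7}$$

For a balanced split, a suitable choice of $r$ gives

$$\mathcal U(\ell_f)\le2\mathcal L_m(\ell_f)+\mathcal O\Bigg(\min_{0\le Q\le n}\bigg(\frac{wQ\log(en)}n+\sqrt{\frac wn\sum_{q>Q}\lambda_q^{2k}}\bigg)+\frac{P+x}n\Bigg),\tag{8}$$

where the hidden constant depends only on $C$.

**Theorem 3.5.** For every $1\le j\le n$,

$$\mathfrak R_j(\mathcal F)\le\frac{1030}j\Big(\min\{\|\mathbf X\|\Lambda,\ \|\mathbf X\|_F\}+2\sqrt k\,\|\mathbf X\|\Big).\tag{9}$$

Under Assumption 1,

$$\frac{\|\mathbf A^k\|_F}{\sqrt{8n}}\le\mathfrak R_j(\mathcal F)\le\frac{1030\,n}j\cdot\frac{\|\mathbf A^k\|_F+2\sqrt k}{\sqrt n}.\tag{10}$$

Fix labels and a loss with values in $[0,1]$ that is $1$-Lipschitz in the prediction. For every $x>0$, with probability at least $1-e^{-x}$,

$$\mathcal U(\ell_f)\le\mathcal L_m(\ell_f)+2\mathfrak R_N(\mathcal F)+\sqrt{2x/N},\qquad\forall f\in\mathcal F.\tag{11}$$

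The two sides of (10) have the same order when $j\ge Cn$ and $\|\mathbf A^k\|_F^2\ge k$, with no regularity condition on the spectrum. If $\mathbf A$ is also stochastic, this order is the square root of the average return probability after $2k$ steps. For general features, the spectral term in (9) improves on $\|\mathbf X\|_F$ when the stable rank $\|\mathbf X\|_F^2/\|\mathbf X\|^2$ exceeds $\Lambda^2$.

### 3.4 Application to Transductive Nonparametric Regression

Now let $y_i=f^*(i)+\varepsilon_i$, where $f^*\in\mathcal G_w$ and the $\varepsilon_i$ are independent standard Gaussian variables. The minimax test risk is

$$\mathcal R_{m,u}=\inf_{\widehat f}\sup_{f^*\in\mathcal G_w}\mathbb E\,\mathcal U\big((\widehat f-f^*)^2\big),$$

where the infimum is over all, possibly randomized, learners.

For symmetric $\mathbf A$, let $\psi_q$ be orthonormal eigenvectors whose eigenvalues have absolute values $\lambda_q$. Put $\kappa_Q=\max_i\sum_{q\le Q}\psi_q(i)^2$, which is at most $1$.

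**Theorem 3.6.** There is an absolute constant $c$ such that, for all $m,u\ge1$,

$$\mathcal R_{m,u}\le c\,\inf_{r>0}\Big(r+\frac{w\Gamma(r)+P}m\Big).\tag{12}$$

Under Assumption 1,

$$\mathcal R_{m,u}\ge\frac1{13}\max_{1\le Q\le n}\min\Big\{\frac Q{m+1},\ \frac Q{n\kappa_Q},\ \lambda_Q^{2k}\Big\}.\tag{13}$$

Suppose in addition that $m\ge Cn$, and put $r_{\rm lin}=\max_Q\min\{Q/n,\lambda_Q^{2k}\}$. Then

$$\frac{r_{\rm lin}}{13}\le\mathcal R_{m,u}\le\mathcal O\Big(w\,r_{\rm lin}\log n+\frac Pn\Big).\tag{14}$$

If also $\lambda_q\asymp q^{-\alpha}$ for $q\le n$, with $\alpha>0$, $k$ and $w$ fixed, then $\mathcal R_{m,u}\asymp n^{-2k\alpha/(2k\alpha+1)}$.

The learner used for (12) searches over a finite cover and is not computationally efficient. We do not claim that the dependence on $w$, or the additive term $\sqrt k$ in (10), is optimal.

Section A collects the tools, and Section B contains the proofs.

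## A Mathematical Tools

For a finitely supported random vector $V$, let $I_V(s)$ be the mutual information between $V$ and $\sqrt s\,V+\mathbf g$, where $\mathbf g$ is independent of $V$. Define

$$M_{V,q}(s)=\mathbb E\operatorname{Var}\big(V_q\mid\sqrt s\,V+\mathbf g\big),\qquad M_V=\sum_qM_{V,q}.$$

**Theorem A.1.**

**(a)** [17, 18] If $Y_q=\sqrt{s_q}\,V_q+g_q$ with $s_q>0$, then $2\,\partial I(V;Y)/\partial s_q=\mathbb E\operatorname{Var}(V_q\mid Y)$. In particular, $2I_V'=M_V$ and $2I_V(s)\le s\,\mathbb E\|V\|^2$.

**(b)** [16, Theorem 1.7] For every contraction $\phi$ and every $s>0$, $I_{\phi(V)}(s)\le I_V(s)$.

Different dimensions in (b) are handled by adding zero coordinates. Each $M_{V,q}$ is continuous and nonincreasing. It is at most $1/s$, which is the error of the rescaled observation. Since $V$ has finite support, $I_V$ is bounded and $M_V$ decays exponentially. These facts justify the differentiations under the integral and the integrations by parts below.

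We use two further standard facts. If a law $\mathsf P$ satisfies $\mathbb E_{\mathsf P}e^{\langle\boldsymbol\xi,h\rangle}\le e^{c\|h\|^2}$ for all $h$, then the Donsker–Varadhan formula gives

$$\|\mathbb E_{\mathsf Q}\boldsymbol\xi\|^2\le4c\,\mathrm{KL}(\mathsf Q\,\|\,\mathsf P)\quad\text{for every law }\mathsf Q.\tag{15}$$

If $S$ is a uniformly random set of $j$ nodes, then [25, Theorem 4] gives

$$\mathbb E e^{\sum_{i\in S}h(i)}\le\Big(\frac1n\sum_{i=1}^ne^{h(i)}\Big)^j.\tag{16}$$

Next, let $(\nu,\gamma)$ be either $(1,0)$ or $(2k,\sqrt{2k})$. For a bounded set $S\ni0$, define

$$\omega(S)=\Big\|\sup_{s\in S}\langle\mathbf g,s\rangle\Big\|_{L^\nu}\ge G(S).$$

Part (a) of the next lemma is a known moment version of the Sudakov–Fernique inequality; see [24].

**Lemma A.2.**

**(a)** $\omega(\phi(S))\le\omega(S)$ for every contraction $\phi$ fixing the origin.

**(b)** $\omega(\operatorname{conv}S)=\omega(S)$ and $\omega(S\cup-S)\le2^{1/\nu}\omega(S)$.

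**(c)** $\omega(\mathbf M\mathbb B)\le\|\mathbf M\|_F+\gamma\|\mathbf M\|$.

*Proof.* For (a), it suffices to treat finite $S$. For $\beta>0$, put

$$\varphi(z)=\beta^{-1}\Big(\nu+\log\sum_{s\in S}e^{\beta z_s}\Big),\qquad\Psi=\varphi^\nu.$$

Write $\pi_s=\partial_s\varphi$, $\Psi_1=\nu\varphi^{\nu-1}$ and $\Psi_2=\nu(\nu-1)\varphi^{\nu-2}$. Differentiation gives

$$\sum_{s,s'}\partial_{ss'}\Psi\,\langle s,s'\rangle=\frac{\beta\Psi_1-\Psi_2}2\sum_{s,s'}\pi_s\pi_{s'}\|s-s'\|^2+\Psi_2\sum_s\pi_s\|s\|^2.$$

If $z_0=0$, then $\varphi\ge\nu/\beta$, so both coefficients are nonnegative. The expression therefore does not increase when each vector $s$ is replaced by $\phi(s)$. Apply Gaussian interpolation to independent versions of the two processes, both of which vanish at $0$, and let $\beta\to\infty$.

Part (b) follows from the symmetry of $\mathbf g$ and $\max\{a,b\}^\nu\le a^\nu+b^\nu$. For (c), we have $\mathbb E\|\mathbf M^\top\mathbf g\|\le\|\mathbf M\|_F$. By Gaussian concentration, the positive part of the deviation from this mean has $2k$-th moment at most $2^kk!\,\|\mathbf M\|^{2k}\le(2k)^k\|\mathbf M\|^{2k}$. ∎

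The following lemma uses the classical pairing and martingale arguments; compare [26, 28].

**Lemma A.3.** Define $\boldsymbol\xi$ by $\langle\boldsymbol\xi,h\rangle=N(\mathcal U(h)-\mathcal L_m(h))$. Then $\boldsymbol\xi$ satisfies (2). For $\mathcal H\subseteq[0,1]^n$, with probability at least $1-e^{-x}$,

$$\sup_{h\in\mathcal H}\big(\mathcal U(h)-\mathcal L_m(h)\big)\le2\mathfrak R_N(\mathcal H)+\sqrt{2x/N}.$$

*Proof.* Draw distinct nodes $i_1,\dots,i_N,i'_1,\dots,i'_N$ uniformly. Let $S=\{i_1,\dots,i_N\}$ be the smaller part of the split. Up to a fixed sign,

$$\langle\boldsymbol\xi,h\rangle=\mathbb E\Big[\sum_j\big(h(i_j)-h(i'_j)\big)\,\Big|\,S\Big].$$

Swapping the members of each pair at random shows that independent signs can be inserted into this sum without changing its law as a process in $h$. Jensen's inequality now gives

$$\mathbb E e^{\langle\boldsymbol\xi,h\rangle}\le\mathbb E\exp\Big(\frac12\sum_j\big(h(i_j)-h(i'_j)\big)^2\Big)\le e^{\|h\|^2},$$

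and also $\mathbb E\sup_h\langle\boldsymbol\xi,h\rangle\le2N\mathfrak R_N(\mathcal H)$.

Exchanging a training node with a test node changes $\sup_h(\mathcal U(h)-\mathcal L_m(h))$ by at most $2/N$. Revealing $i_1,\dots,i_N$ in order therefore gives martingale increments with conditional ranges of length at most $2/N$. The Azuma–Hoeffding inequality completes the proof. ∎

## B Proofs

### B.1 The Local Spectral Contraction Principle

For $t\in[0,1]$, put $\beta=1/(1+t)$ and define

$$\begin{aligned}\Phi_t(V)&=\int_0^1M_V(s)\,ds+(1-\beta)\int_1^\infty M_V(s)\,s^{-\beta}ds\\&=2\beta I_V(1)+2\beta(1-\beta)\int_1^\infty I_V(s)\,s^{-\beta-1}ds.\end{aligned}\tag{17}$$

The two forms agree by integration by parts. The second form and Theorem A.1(b) show that contractions do not increase $\Phi_t$. Also, $\Phi_0(V)=2I_V(1)\le\mathbb E\|V\|^2$.

The next lemma says that a linear layer lets $t$ increase at a purely spectral cost. Write $\rho(z)=\min\{z,1\}+\log_+z$.

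**Lemma B.1.** For every matrix $\mathbf M$ and $0\le t_0<t_0+\theta\le1$,

$$\Phi_{t_0+\theta}(\mathbf MV)\le\Phi_{t_0}(V)+\theta\sum_q\rho\big(s_q(\mathbf M)^{2/\theta}\big).\tag{18}$$

Moreover,

$$\Phi_0(\mathbf MV)\le\Phi_0(V)+\sum_q\log_+\big(s_q(\mathbf M)^2\big).\tag{19}$$

*Proof.* The outer factors of a reduced singular value decomposition are contractions. We may therefore assume that $\mathbf M=\operatorname{diag}(a_q^\theta)$ with $a_q>0$. Put $V_t=\operatorname{diag}(a_q^{t-t_0})V$ and $M_q=M_{V_t,q}$. By Theorem A.1(a),

$$2\,\partial_tI_{V_t}(s)=s\sum_q\log(a_q^2)\,M_q(s).$$

Taking $s=1$ and using $0\le M_q(1)\le1$ proves (19).

For (18), use the first form in (17) to differentiate the weights, and the second to differentiate $V_t$. This gives $\frac d{dt}\Phi_t(V_t)=\sum_q\mathcal J_q(M_q)$, where $\mathcal J_q$ is the linear functional

$$\mathcal J_q(M)=\int_1^\infty M(s)\,\partial_t\big[(1-\beta)s^{-\beta}\big]ds+\beta\log(a_q^2)\Big[M(1)+(1-\beta)\int_1^\infty M(s)s^{-\beta}ds\Big].$$

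Since $d\beta/dt=-\beta^2$, for every $b>1$ we have

$$\mathcal J_q(\mathbb 1_{[1,b)})=\beta^2b^{1-\beta}\log b+\beta b^{1-\beta}\log(a_q^2)=\beta b^{1-\beta}\log(a_q^2b^\beta).$$

The positive part of this expression is nondecreasing in $b$.

On $[1,\infty)$, write $M_q=\int_0^1\mathbb 1_{\{M_q>z\}}dz$. Because $M_q$ is continuous, nonincreasing and at most $1/s$, each level set is either empty or an interval $[1,b)$ with $b\le1/z$. Hence

$$\mathcal J_q(M_q)\le\int_0^1\beta z^{\beta-1}\log_+(a_q^2z^{-\beta})\,dz=\int_0^1\log_+(a_q^2/z)\,dz=\rho(a_q^2).$$

Integrating over $t$ proves (18). ∎

**Lemma B.2.** Let $\boldsymbol\xi$ satisfy (2). Let $(\boldsymbol\xi',V)$ have any joint law such that $V$ is finitely supported and the law of $\boldsymbol\xi'$ has relative entropy at most $x\ge0$ with respect to that of $\boldsymbol\xi$. Then

$$\mathbb E\langle\boldsymbol\xi',V\rangle\le\mathbb E\|V\|^2+2\Phi_1(V)+x.$$

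*Proof.* Observe the process $sV+\mathbf B_s$, where $\mathbf B$ is a Brownian motion independent of $(\boldsymbol\xi',V)$. Let $\widehat{\boldsymbol\xi}_s$ and $\widehat V_s$ be the conditional means of $\boldsymbol\xi'$ and $V$ given the observations up to time $s$. The endpoint is sufficient for $V$. Thus these observations carry information $I_V(s)$ about $V$, and at most that much about $\boldsymbol\xi'$. Apply (15) to the conditional law of $\boldsymbol\xi'$ and average. The chain rule for relative entropy gives

$$\Xi(s):=\mathbb E\|\widehat{\boldsymbol\xi}_s\|^2\le4\big(I_V(s)+x\big).$$

Take a grid $1=s_0<s_1<\cdots$ tending to infinity. Martingale increments are orthogonal and $\widehat V_s\to V$ in $L^2$, so

$$\mathbb E\langle\boldsymbol\xi',V\rangle=\mathbb E\langle\widehat{\boldsymbol\xi}_1,\widehat V_1\rangle+\sum_j\mathbb E\big\langle\widehat{\boldsymbol\xi}_{s_{j+1}}-\widehat{\boldsymbol\xi}_{s_j},\ \widehat V_{s_{j+1}}-\widehat V_{s_j}\big\rangle.$$

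The two increments have second moments $\Xi(s_{j+1})-\Xi(s_j)$ and $M_V(s_j)-M_V(s_{j+1})$. Use $\langle a,b\rangle\le\|a\|^2/(4c)+c\|b\|^2$, with $c=1$ for the first term and $c=\sqrt{s_j}$ for the $j$-th increment. Refining the grid and integrating by parts yields

$$\begin{aligned}\mathbb E\langle\boldsymbol\xi',V\rangle&\le\frac14\Big(\Xi(1)+\int_1^\infty s^{-1/2}d\Xi(s)\Big)+\mathbb E\|\widehat V_1\|^2-\int_1^\infty s^{1/2}dM_V(s)\\&=\frac18\int_1^\infty\Xi(s)s^{-3/2}ds+\mathbb E\|V\|^2+\frac12\int_1^\infty M_V(s)s^{-1/2}ds.\end{aligned}$$

By the second form of (17), the first term is at most $x+\Phi_1(V)$. By the first form, the last term is at most $\Phi_1(V)$. ∎

**Proof of Theorem 3.1.** Let $V$ be finitely supported in $T$. By choosing preimages, write $V$ as the output for a finitely supported input $Z\in R\,\mathbb B$.

Put $c_l=\tau r^{(k-l)/(2k)}$. Replace $\mathbf A_l$ by $r^{-1/(2k)}\mathbf A_l$, and replace $\phi_l$ by the contraction $c_l\phi_l(\cdot/c_l)$. The new network maps $\tau\sqrt r\,Z$ to $\tau V$. Apply (18) with $\theta=1/k$ at each linear layer, and use monotonicity at each contraction. Doing the same with (19), we obtain

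$$\Phi_1(\tau V)\le\tau^2rR^2+D(r),\qquad2I_V(\tau^2)\le\tau^2rR^2+\Gamma(r).\tag{20}$$

**(a)** By passing to increasing finite subsets of a countable dense set, it suffices to bound the supremum over a finite subset of $T$. Let $V$ be a maximizer of $\langle\boldsymbol\xi,f\rangle-\tau\|f\|^2$ in that subset. Lemma B.2 for $\tau V$, together with (20), proves the bound in expectation.

Suppose that (3) fails on an event of probability greater than $e^{-x}$. The law of $\boldsymbol\xi$ conditioned on this event has relative entropy less than $x$. The same argument bounds the conditional mean of the supremum by the right side of (3), which is a contradiction.

**(b)** Absorb the translation by $-f_0$ into $\phi_k$. By (a), the left side of (4) is at most $3\tau rR^2+2D(r)/\tau$. The infimum over $\tau$ is $\sqrt{24}\,R\sqrt{rD(r)}$.

**(c)** Let $V$ be uniform on $K$ points with the stated separation, and put $s=\log(2K)/(2rR^2)$. Nearest-neighbor decoding from $\sqrt s\,V+\mathbf g$ has error probability at most $Ke^{-2srR^2}=1/2$. Fano's inequality and (20) give

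$$\log K-2\log2\le2I_V(s)\le\tfrac12\log(2K)+\Gamma(r).$$

Therefore $\log K\le2\Gamma(r)+5\log2\le2\Gamma(r)+4$. ∎

**Proof of Proposition 3.2.** By scaling, take $R=1$. Let $\mathbf A_l=\operatorname{diag}(\lambda_q)$, and first let every $\phi_l$ be the identity. Then $T\cap\sqrt r\,\mathbb B$ contains the ellipsoid with semiaxes $\min\{\lambda_q^k,\sqrt r\}$. Its Gaussian complexity is at least $c\sqrt{r(D(r)-\Gamma(r))}$. This suffices when $\Gamma(r)<4$, because $\Gamma(r)>0$ implies $D(r)-\Gamma(r)\ge1$.

Suppose that $\Gamma(r)\ge4$. Compare volumes in the coordinates with $\lambda_q^{2k}>r$. This shows that the ellipsoid $T$ contains at least $e^{\Gamma(r)/2}$ points at pairwise distances at least $\sqrt r$. Put $j=\lfloor\Gamma(r)/2\rfloor$, and map $2^j$ of these points onto the cube $\{0,\sqrt{r/j}\}^j$.

The cube has diameter $\sqrt r$, so this map is $1$-Lipschitz. By Kirszbraun's theorem it extends to a contraction, which we take as $\phi_k$. At $f_0=0$, the local complexity is at least $\sqrt{rj/(2\pi)}\ge c\sqrt{r\Gamma(r)}$. The better of the two examples proves the claim. ∎

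### B.2 The Nonlinear Hölder Inequality

We attach approximations $z_1,\dots,z_J$ to each point $x$ of the current set. We control their errors by a weighted sum of squares, and the approximations themselves by one Gaussian complexity. Both quantities behave well under contractions and convex hulls. The main step is to update the approximations during a linear layer.

For $t\in(0,1)$, define the weights

$$\begin{aligned}C_j&=e^{2tj},&c_j&=C_j-C_{j-1}&&(0\le j\le J),\\B_j&=e^{-2(1-t)j},&b_j&=B_j-B_{j+1}&&(1\le j\le J),\end{aligned}$$

with $C_{-1}=B_{J+1}=0$. Put $\delta(t)=-\log(t(1-t))$. Then $\delta>1$ and $\int_0^1\delta=2$.

Fix $a\in(0,1]$, and put $L=L(t)=\lfloor\log(1/a)+\delta(t)\rfloor\ge1$. We work on a compact subinterval of $(0,1)$ on which $L<J$. Define the rates

$$\pi_j=\begin{cases}2(L-j+1)\,C_{j-1}/c_j,&1\le j\le L,\\2(j-L)\,B_j/b_j,&L<j\le J,\end{cases}\qquad\chi_j=\frac{10\,(j+1-L)_+}{t(1-t)},$$

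with $\pi_0=\pi_{J+1}=0$. Put $z_0=0$ and $e_j=x-z_j$. For scalars $x,z_1,\dots,z_J$, consider the linear system

$$\dot x=(\log a)\,x,\qquad\dot z_j=(\log a)\,z_j+\pi_j(z_{j-1}-z_j)+\chi_je_j.\tag{21}$$

Its coefficients are bounded and piecewise continuous.

**Lemma B.3.** The following statements hold for almost every $t$.

**(a)** Solutions of (21) satisfy $\frac d{dt}\sum_{j=0}^Jc_je_j^2\le2\delta\sum_{j=0}^Jc_je_j^2$.

**(b)** If the terms $\chi_je_j$ are deleted from (21), its solutions satisfy $\frac d{dt}\sum_{j=1}^Jb_jz_j^2\le2\delta\sum_{j=1}^Jb_jz_j^2$.

**(c)** $\sum_{j=1}^J\chi_j^2b_j/c_j\le39^2a^2/t$.

*Proof.* We use three elementary inequalities: $\log a\le\delta-L$; $2p(q-p)\le q^2-p^2$; and $1-e^{-2s}\ge0.864\,s$ for $s\in[0,1]$.

**(a)** The errors satisfy $\dot e_j=(\log a)e_j+\pi_j(e_{j-1}-e_j)-\chi_je_j$. It therefore suffices to prove

$$\dot c_j-2Lc_j-\pi_jc_j+\pi_{j+1}c_{j+1}\le2\chi_jc_j\qquad(0\le j\le J).\tag{22}$$

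For $j<L$, both sides vanish, because

$$\dot c_j-2Lc_j=2(L-j+1)C_{j-1}-2(L-j)C_j=\pi_jc_j-\pi_{j+1}c_{j+1}.$$

For $j\ge L$, we have $c_j=e^{2tj}(1-e^{-2t})$. Hence

$$\frac{\dot c_j}{c_j}\le2j+\frac1t,\qquad\frac{\pi_{j+1}c_{j+1}}{c_j}\le\frac{2e^2(j+1-L)}{1-e^{-2(1-t)}}\le\frac{18(j+1-L)}{1-t}.$$

Since $2\chi_j=20(j+1-L)\big(\frac1t+\frac1{1-t}\big)$, these bounds imply (22).

**(b)** Since $z_0=0$, it suffices to prove

$$\dot b_j-2Lb_j-\pi_jb_j+\pi_{j+1}b_{j+1}\le0\qquad(1\le j\le J).\tag{23}$$

Direct differentiation gives

$$\dot b_j-2Lb_j=2(j-L)B_j-2(j+1-L)B_{j+1}=2(j-L)b_j-2B_{j+1}.$$

Thus the left side of (23) is $0$ for $j>L$, and is $-\pi_Lb_L$ for $j=L$. For $j<L$, the last display is nonpositive. Also $\pi_{j+1}\le\pi_j$, because $\pi_i=2(L-i+1)/(e^{2t}-1)$ for $1\le i\le L$. Finally $b_{j+1}\le b_j$, because $j+1\le L<J$. This proves (23).

**(c)** We have $b_j/c_j\le e^{-2j}/(0.864\,t)$ and $e^{-L}\le e\,a\,t(1-t)$. Moreover,

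$$\sum_{i\ge0}(i+1)^2e^{-2i}=\frac{1+e^{-2}}{(1-e^{-2})^3}\le1.76.$$

The sum in (c) is therefore at most $(176\,e^2/0.864)\,a^2/t\le39^2a^2/t$. ∎

**Proof of Theorem 3.3.** Use $(\nu,\gamma)=(1,0)$ for (a), and $(\nu,\gamma)=(2k,\sqrt{2k})$ for (b). We may assume that every $\mathbf A_l$ is nonzero.

*Step 1: normalization.* Divide each $\mathbf A_l$ by its factor in the claimed product, and conjugate the contractions by scalars as in the proof of Theorem 3.1. It remains to prove $G(T_k)\le580$ or $G(T_k)\le820$, respectively.

Put $\theta_l=2/p_l$. If $\theta_l=0$, the normalized $\mathbf A_l$ is a contraction. Otherwise its reduced singular value decomposition has diagonal factor $\boldsymbol\Sigma_l^{\theta_l}$, where $\|\boldsymbol\Sigma_l\|_F+\gamma\|\boldsymbol\Sigma_l\|=1$. Thus $T_k$ arises from $\mathbb B$ through finitely many operations of four kinds:

1. a contraction fixing the origin;
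2. a convex hull;
3. a union with the negative of the set, used at most $k$ times and only in (b);
4. multiplication by $\boldsymbol\Sigma^\theta$, where $\boldsymbol\Sigma$ is positive diagonal and $\|\boldsymbol\Sigma\|_F+\gamma\|\boldsymbol\Sigma\|=1$.

The exponents $\theta$ sum to one. Assign to the operations of kind 4 consecutive time intervals of these lengths, which partition $[0,1]$. The other operations take no time.

Let $J$ be large, and put $\eta=J^{-2}$. Split the intervals at $\eta$ and $1-\eta$. Since $\|\boldsymbol\Sigma\|\le1$, the pieces outside $[\eta,1-\eta]$ may be regarded as operations of kind 1, performed at time $\eta$ or $1-\eta$. On $[\eta,1-\eta]$ we have $\delta\le\log(2J^2)$. Hence, for large $J$, the condition $L<J$ holds for every diagonal entry $a$ that occurs.

*Step 2: the lifted set.* We maintain a bounded set of tuples of vectors $(x,z_1,\dots,z_J)$. It contains the zero tuple, and its first components form the current set. With $z_0=0$, write

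$$\mathbf e=\big(\sqrt{c_j}\,(x-z_j)\big)_{j=0}^J,\qquad\mathbf z=\big(\sqrt{b_j}\,z_j\big)_{j=1}^J.$$

Let $\mathsf E$ be the supremum of $\|\mathbf e\|$ over the tuples, and let $\mathsf W$ be the value of $\omega$ on the set of all their vectors $\mathbf z$. At time $\eta$, start with $x\in\mathbb B$ and all $z_j=0$. Then $\mathsf W=0$ and $\mathsf E=\sqrt{C_J}=e^{1/J}$.

For a contraction $\phi$, apply $\phi$ to every component of every tuple. This does not increase $\mathsf E$. It acts on $\mathbf z$ by a contraction fixing the origin, so it does not increase $\mathsf W$ by Lemma A.2(a).

For kinds 2 and 3, apply the same operation to the set of tuples. A convex hull changes neither quantity. A union with the negative preserves $\mathsf E$ and multiplies $\mathsf W$ by at most $2^{1/\nu}$.

*Step 3: linear layers.* For an operation of kind 4 on $[t_0,t_1]$, run (21) in each coordinate $q$, with $a=\boldsymbol\Sigma_{qq}$. This multiplies $x$ by $\boldsymbol\Sigma^{t_1-t_0}$, as required. Put $\Delta(t)=\exp\int_\eta^t\delta$, which is at most $e^2$. Lemma B.3(a) and Step 2 give $\mathsf E(t)\le e^{1/J}\Delta(t)$ at all times.

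Variation of constants and Lemma B.3(b) give

$$\mathbf z(t_1)=\boldsymbol\Pi(t_1,t_0)\,\mathbf z(t_0)+\int_{t_0}^{t_1}\boldsymbol\Pi(t_1,t)\,\mathbf K(t)\,\mathbf e(t)\,dt,\qquad\|\boldsymbol\Pi(t_1,t)\|\le\frac{\Delta(t_1)}{\Delta(t)}.$$

Here $\mathbf K(t)$ discards the block $j=0$ and multiplies the other entries by $\chi_j\sqrt{b_j/c_j}$. Neither $\boldsymbol\Pi$ nor $\mathbf K$ depends on the tuple. By Lemma B.3(c),

$$\|\mathbf K(t)\|_F+\gamma\|\mathbf K(t)\|\le\frac{39}{\sqrt t}\big(\|\boldsymbol\Sigma\|_F+\gamma\|\boldsymbol\Sigma\|\big)=\frac{39}{\sqrt t}.$$

Minkowski's inequality and Lemma A.2(a),(c) now imply

$$\frac{\mathsf W(t_1)}{\Delta(t_1)}\le\frac{\mathsf W(t_0)}{\Delta(t_0)}+e^{1/J}\int_{t_0}^{t_1}\frac{39}{\sqrt t}\,dt.$$

After all operations, $\mathsf W\le78e^{2+1/J}$ in case (a). In case (b), the unions contribute an additional factor of at most $2^{k/\nu}=\sqrt2$.

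*Step 4: removing the lift.* Since $x=z_J+(x-z_J)$,

$$G(T_k)\le\frac{\mathsf W}{\sqrt{b_J}}+\frac{\mathsf E}{\sqrt{c_J}}\,G(\mathbb B),$$

where the weights are evaluated at $t=1-\eta$ and $\mathbb B$ is the unit ball of the output space. As $J\to\infty$, we have $b_J=e^{-2/J}\to1$ and $c_J\to\infty$, while $\mathsf E$ stays bounded. The theorem follows from $78e^2<580$ and $78\sqrt2\,e^2<820$. ∎

### B.3 Application to Graph Transductive Learning

**Lemma B.4.** There are at most $e^P$ subsets of $[-1,1]^n$ with the following properties. Each has the form in Theorem 3.1, with $R=\sqrt n$ and each $\lambda_q$ repeated $w$ times. Every $f\in\mathcal G_w$ lies within distance $n^{-1/2}$ of one of them.

*Proof.* Fix $\mathbf W_2,\dots,\mathbf W_k,\mathbf v$, and regard $\mathbf X\mathbf W_1$ as the input. Its Frobenius norm is at most $\sqrt n$. The map $\mathbf H\mapsto\mathbf A\mathbf H$ on $\mathbb R^{n\times w}$ has the stated singular values. The network alternates this map with the contractions $\phi_l(\mathbf H)=\sigma(\mathbf H)\mathbf W_{l+1}$ for $l<k$, and $\phi_k(\mathbf H)=\operatorname{clip}(\sigma(\mathbf H)\mathbf v)$.

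Each of the $k$ fixed parameters lies in the unit ball of a normed space of dimension at most $w^2$. This ball has a $1/(kn)$-net of size at most $(3kn)^{w^2}$. Since $\|\mathbf H_l\|_F\le\sqrt n$ for $l\ge1$, moving the parameters to the nets one at a time changes the output by at most $k\sqrt n/(kn)=n^{-1/2}$. ∎

**Proof of Theorem 3.4.** The map $f\mapsto\ell_f/4$ is $1$-Lipschitz on $[-1,1]^n$, so it can be absorbed into $\phi_k$. Also, $\|\ell_f/4\|^2\le n\mathcal L_n(\ell_f)/4$.

Apply Theorem 3.1(a) to the loss vectors of each set in Lemma B.4. Use the vector $\boldsymbol\xi$ of Lemma A.3, $\tau=N/(2n)$ and confidence parameter $P+x$. By a union bound, with probability at least $1-e^{-x}$, every $f$ in these sets satisfies

$$\mathcal U(\ell_f)-\mathcal L_m(\ell_f)\le\frac12\mathcal L_n(\ell_f)+4r+\frac{8n}{N^2}\big(2wD(r)+P+x\big).$$

If $\mathcal U(\ell_f)\ge\mathcal L_m(\ell_f)$, then $\mathcal L_n(\ell_f)\le\mathcal U(\ell_f)$, and so

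$$\mathcal U(\ell_f)\le2\mathcal L_m(\ell_f)+8r+\frac{16n}{N^2}\big(2wD(r)+P+x\big).$$

In the other case this inequality is immediate.

Moving $f$ by $n^{-1/2}$ changes $\ell_f$ by at most $4$ in $\ell^1$-norm. It therefore changes $\mathcal U(\ell_f)-2\mathcal L_m(\ell_f)$ by at most $8/N\le16nP/N^2$. This proves (7).

For $r\ge1/n$, we have $D(r)\le Q\log(en)+r^{-1}\sum_{q>Q}\lambda_q^{2k}$. The choice

$$r=\frac1n+\frac{wQ\log(en)}n+\sqrt{\frac wn\sum_{q>Q}\lambda_q^{2k}}$$

gives $wD(r)/n\le r$. Taking the best $Q$ proves (8). ∎

**Proof of Theorem 3.5.** Put $S_0=\mathbf X\mathbb B$ and $S_l=\operatorname{absconv}\sigma(\mathbf AS_{l-1})$. We claim that $\mathbf H_l\mathbf v\in S_l$ whenever $\|\mathbf v\|\le1$. This is clear for $l=0$. Let $\mathbf w_i$ be the columns of $\mathbf W_l$. Positive homogeneity gives

$$\mathbf H_l\mathbf v=\sum_{i:\,\mathbf w_i\ne0}v_i\|\mathbf w_i\|\;\sigma\Big(\mathbf A\mathbf H_{l-1}\frac{\mathbf w_i}{\|\mathbf w_i\|}\Big),\qquad\sum_i|v_i|\,\|\mathbf w_i\|\le1.$$

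The claim follows by induction, so $\mathcal F\subseteq S_k$.

Jensen's inequality gives $\mathfrak R_j(\mathcal F)\le\sqrt{\pi/2}\,G(S_k)/j$. Apply Theorem 3.3(b) to the $k+1$ matrices $\mathbf X,\mathbf A,\dots,\mathbf A$. Use first the exponents $(\infty,2k,\dots,2k)$ and then $(2,\infty,\dots,\infty)$. Since $\sqrt{2k+2}\le2\sqrt k$ and $820\sqrt{\pi/2}<1030$, we obtain (9) and the upper bound in (10).

Under Assumption 1, nonnegative signals pass through every ReLU unchanged. Networks of width one therefore realize $\sqrt n\,\mathbf A^k\mathbf z$ for all nonnegative $\mathbf z\in\mathbb B$. Average over the random node set inside the supremum, and then use the symmetry of $\boldsymbol\epsilon$:

$$\mathfrak R_j(\mathcal F)\ge\frac{\mathbb E\|(\mathbf A^k\boldsymbol\epsilon)_+\|}{\sqrt n}\ge\frac{\mathbb E\|\mathbf A^k\boldsymbol\epsilon\|}{2\sqrt n}\ge\frac{\|\mathbf A^k\|_F}{\sqrt{8n}}.$$

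The last step is the Khintchine–Kahane inequality $\mathbb E\|\mathbf M\boldsymbol\epsilon\|\ge\|\mathbf M\|_F/\sqrt2$ [27]. Finally, (11) follows from Lemma A.3 and the contraction inequality $\mathfrak R_N(\ell\circ\mathcal F)\le\mathfrak R_N(\mathcal F)$ [15]. ∎

### B.4 Application to Transductive Nonparametric Regression

**Proof of Theorem 3.6.**

*Upper bound.* Take a maximal $4\sqrt{nr}$-separated subset of each set in Lemma B.4, and let $\mathcal N$ be their union. Write $d(f)=\|f-f^*\|^2/n$. By Theorem 3.1(c),

$$\log|\mathcal N|\le P+2w\Gamma(r)+4,\qquad\min_{f\in\mathcal N}d(f)\le32r+2n^{-2}.$$

Let $S$ be a uniformly random subset of the training set, of size $m'=\min\{m,\lfloor n/2\rfloor\}\ge m/2$. Let $\widehat f$ minimize the squared error on $S$ over $\mathcal N$. Equivalently, $\widehat f$ minimizes

$$E_f=\sum_{i\in S}\Big((f(i)-f^*(i))^2-2\varepsilon_i\big(f(i)-f^*(i)\big)\Big).$$

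Integrate out the noise, and then use (16) and $e^{-z/8}\le1-z/11$ for $z\in[0,4]$. This gives

$$\mathbb E e^{-E_f/4}=\mathbb E\exp\Big(-\frac18\sum_{i\in S}(f(i)-f^*(i))^2\Big)\le e^{-m'd(f)/11}.$$

Consequently, $\mathbb E\max_{f\in\mathcal N}\big(m'd(f)/11-E_f/4\big)\le\log|\mathcal N|$. Since $\mathbb E E_{\widehat f}\le m'\min_fd(f)$, we obtain

$$\mathbb E\,d(\widehat f)\le\frac{11}4\min_{f\in\mathcal N}d(f)+\frac{11\log|\mathcal N|}{m'}.$$

Given $S$ and its labels, the test set is uniform among the remaining nodes, of which there are at least $n/2$. The expected test risk is therefore at most $2\,\mathbb E\,d(\widehat f)$. This proves (12).

*Lower bound.* For $\mathbf z\in\mathbb B$, take

$$\mathbf W_1=[\mathbf z_+,\mathbf z_-,0,\dots,0],\qquad\mathbf W_l=\mathbf I_w\ \ (l\ge2),\qquad\mathbf v=(1,-1,0,\dots,0)/\sqrt2.$$

This shows that $\mathcal G_w$ contains $\operatorname{clip}(\sqrt{n/2}\,\mathbf A^k\mathbf z)$. Fix $Q$ with $\lambda_Q>0$, and define

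$$\theta^2=\frac12\min\Big\{\frac n{m+1},\ \frac1{\kappa_Q},\ \frac{n\lambda_Q^{2k}}Q\Big\},\qquad h=\theta\sum_{q\le Q}\epsilon_q\psi_q,\qquad f^*=\operatorname{clip}(h).$$

The third restriction on $\theta$ ensures that $f^*\in\mathcal G_w$. We bound the Bayes risk under this prior.

Draw a uniform node $i$ and an independent uniform set $S^+$ of $m+1$ nodes. Choose the training set uniformly among the $m$-subsets of $S^+\setminus\{i\}$. This produces the joint law of the training set and a uniform test node. Let $O$ consist of $S^+$ and its labels. The Bayes test risk is then at least $n^{-1}\mathbb E\|f^*-\bar f\|^2$, where $\bar f=\mathbb E[f^*\mid O]$.

Theorem A.1(a), applied conditionally on $S^+$, gives

$$I(\boldsymbol\epsilon;O)\le\frac{m+1}{2n}\,\mathbb E\|f^*\|^2\le\frac{(m+1)\theta^2Q}{2n}\le\frac Q4.$$

By (15) with $c=1/2$, we have $\sum_{q\le Q}\mathbb E\big(\mathbb E[\epsilon_q\mid O]\big)^2\le Q/2$. Every estimator of $h$ based on $O$, including $\bar f$, thus has mean squared error at least $\theta^2Q/2$.

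To control clipping, use $|z-\operatorname{clip}z|\le z^2/4$:

$$\mathbb E\|h-f^*\|^2\le\frac1{16}\sum_i\mathbb E\,h(i)^4\le\frac3{16}\theta^4\kappa_QQ\le\frac3{32}\theta^2Q.$$

The triangle inequality in $L^2$ now gives

$$\mathbb E\|f^*-\bar f\|^2\ge\big(\sqrt{1/2}-\sqrt{3/32}\big)^2\theta^2Q\ge0.16\,\theta^2Q.$$

Dividing by $n$ proves (13).

*Consequences.* Since $m+1\le n$ and $\kappa_Q\le1$, (13) implies the lower bound in (14). For the upper bound, take $r=\max\{r_{\rm lin},1/n\}$. At most $nr_{\rm lin}$ indices satisfy $\lambda_q^{2k}>r$, so $\Gamma(r)\le nr_{\rm lin}\log n$, and (12) applies.

If $\lambda_q\asymp q^{-\alpha}$, then $r_{\rm lin}\asymp n^{-2k\alpha/(2k\alpha+1)}$. The inequality $\sum_q\log_+(K/q)\le K$ gives $\Gamma(r)=\mathcal O(r^{-1/(2k\alpha)})$. Taking $r=n^{-2k\alpha/(2k\alpha+1)}$ in (12) gives the matching upper bound, because $P/n$ is of smaller order. ∎

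## References

[1] Y. Yang, "Sharp generalization of transductive learning: A transductive local Rademacher complexity approach," arXiv:2309.16858, early version.

[2] Y. Yang, "Even sharper bounds for transductive learning and its applications," arXiv:2609.28459, 2026.

[3] I. Tolstikhin, G. Blanchard, and M. Kloft, "Localized complexities for transductive learning," in *COLT*, 2014.

[4] P. L. Bartlett, O. Bousquet, and S. Mendelson, "Local Rademacher complexities," *Ann. Statist.*, vol. 33, 2005.

[5] S. Mendelson, "Geometric parameters of kernel machines," in *COLT*, 2002.

[6] F. Wu, A. Souza, T. Zhang, C. Fifty, T. Yu, and K. Weinberger, "Simplifying graph convolutional networks," in *ICML*, 2019.

[7] T. Kipf and M. Welling, "Semi-supervised classification with graph convolutional networks," in *ICLR*, 2017.

[8] P. M. Esser, L. C. Vankadara, and D. Ghoshdastidar, "Learning theory can (sometimes) explain generalisation in graph neural networks," in *NeurIPS*, 2021.

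[9] V. A. Martirosyan, D. Malitesta, H. Talbot, J. H. Giraldo, and F. D. Malliaros, "Generalization bounds for spectral GNNs via Fourier domain analysis," arXiv:2604.00918, 2026.

[10] K. Oono and T. Suzuki, "Optimization and generalization analysis of transduction through gradient boosting and application to multi-scale graph neural networks," in *NeurIPS*, 2020.

[11] J. Chen, C. Donnat, O. Klopp, and J. Schmidt-Hieber, "Semi-supervised learning on graphs using graph neural networks," arXiv:2602.17115, 2026.

[12] K. Oono and T. Suzuki, "Graph neural networks exponentially lose expressive power for node classification," in *ICLR*, 2020.

[13] N. Golowich, A. Rakhlin, and O. Shamir, "Size-independent sample complexity of neural networks," in *COLT*, 2018.

[14] P. L. Bartlett, D. J. Foster, and M. Telgarsky, "Spectrally-normalized margin bounds for neural networks," in *NeurIPS*, 2017.

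[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[16] G. Aishwarya and D. Li, "The Kneser–Poulsen phenomena for entropy," arXiv:2409.03664.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[18] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[19] A. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," in *NeurIPS*, 2018.

[20] J. Liu, "Simple and sharp generalization bounds via lifting," preprint, 2025.

[21] I. Zadik, "A Bayesian proof and interpretation of Talagrand's majorizing measure theorem," arXiv:2605.30321, 2026.

[22] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[23] R. van Handel, "Chaining, interpolation, and convexity," *J. Eur. Math. Soc.*, vol. 20, 2018.

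[24] D. Amelunxen and M. Lotz, "Gordon's inequality and condition numbers in conic optimization," arXiv:1408.3016.

[25] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[26] I. Tolstikhin, N. Zhivotovskiy, and G. Blanchard, "Permutational Rademacher complexity: A new complexity measure for transductive learning," in *ALT*, 2015.

[27] R. Latała and K. Oleszkiewicz, "On the best constant in the Khinchin–Kahane inequality," *Studia Math.*, vol. 109, 1994.

[28] R. El-Yaniv and D. Pechyony, "Transductive Rademacher complexity and its applications," *J. Artif. Intell. Res.*, vol. 35, 2009.
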